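# Thresholds Cannot Equalize Both Coverage and Set Size: A Sharp Impossibility Theorem for Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Equalized Coverage and Equalized Set Size are known to conflict when each group receives one deterministic threshold and the groups are sufficiently heterogeneous. We prove an impossibility theorem that needs neither restriction. First, suppose a procedure thresholds a fixed score, with a threshold depending arbitrarily on the calibration data, the test features and auxiliary randomness. If it meets both criteria on any neighborhood of a distribution, then it outputs only the empty set or the full label set. Second, we find how closely useful threshold procedures can approach fairness. With $M$ labels and a correctly ranking score, the optimal exponential decay rate of their worst-case disparity is $\log M-\max_g H_g(Y\mid X)$. Third, we show that thresholding itself is the obstruction. A procedure that may reverse the ranking meets both criteria exactly, for every distribution and sample size. With $K$ groups of $n$ calibration points, its excess size is of order $M\sqrt{\log K/n}$, which is minimax optimal.

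## 1 Introduction

Conformal prediction (CP) [22] turns a nonconformity score into a set of labels that contains the truth with probability $1-\alpha$. When the population consists of groups, two notions of fairness are in common use. Equalized Coverage [19] asks for the same coverage in all groups, and Equalized Set Size [5] asks for the same expected number of labels.

Gao et al. [8, Theorems 3 and 4] showed that these notions can be incompatible. Their result concerns a known population and one deterministic threshold per group. It assumes a gap between the groups' size curves in one direction, and density and derivative bounds in the other. It does not say whether more flexible thresholds remove the conflict, and they leave the finite-sample theory as future work.

For a known population, randomized thresholds do remove the conflict, at a cost that we compute in Proposition 1. A conformal procedure, however, must work without knowing the population exactly. We show that the conflict then returns in a much stronger form.

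We prove three main results.

- **Impossibility without distributional assumptions (Theorem 1).** Every threshold procedure that is exactly fair in both senses near a distribution is trivial there. This holds even for identical groups and a perfect score.
- **The exact exponent (Theorem 2).** At a distribution that the score ranks correctly, a worst-case disparity of $e^{-nr}$ adds no asymptotic cost if $r<\log M-\max_g H_g(Y\mid X)$. Above this value it forces the trivial size.
- **Exact fairness at the minimax price (Theorem 3).** Without the restriction to thresholds, both criteria can be guaranteed exactly in finite samples. We give matching upper and lower bounds on the excess size.

Section 2 discusses earlier work. Section 3 treats known populations, Section 4 states the main results, and Section 5 evaluates them on an example. Section 6 lists limitations. Appendix A contains the constructions and Appendix B the proofs.

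## 2 Related Work

**Equalized Coverage** was proposed by Romano et al. [19] and is attained by calibrating each group separately. **Equalized Set Size** was proposed by Cresswell et al. [5] on the basis of human-subject experiments, and was studied further by Liu et al. [15]. The closest work to ours is the incompatibility result of Gao et al. [8], which follows the classical theorems of Chouldechova [1] and Kleinberg et al. [14]. Its sequel [9] adjusts scores to reduce coverage or size gaps within finer strata while keeping group-wise coverage, but does not guarantee equal sizes. Cohen et al. [3] learn set-valued classifiers under demographic parity and a size budget, with constraint violations of order $n^{-1/2}$ and no coverage constraint. Chzhen and Schreuder [2] obtain exact finite-sample demographic parity in regression, a constraint that does not involve labels. To our knowledge, no earlier work gives a nontrivial procedure that guarantees both of our criteria exactly, or shows that thresholds cannot provide one.

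Several of our tools are borrowed. The optimality of probability level sets is due to Sadinle et al. [20]. Equalizing groups by mixing in an uninformative predictor appears in Hardt et al. [12] and Pleiss et al. [17]. Tibshirani et al. [21] express set size as an acceptance probability under a uniformly drawn label, and use this to rederive the impossibility of conditional coverage (see also [7]). Uniform labels play a central role here too. The polynomial dependence of an expectation on the sampling law is classical in unbiased estimation [11]. Our exponent comes from Stein's lemma [6], and the test attaining it is a mixture likelihood ratio test [18]. Our balancing weights are in the spirit of Bernoulli factories [13], and they use the telescoping device behind Cover's sequential predictors [4].

## 3 Set Predictors and the Population Trade-off

### 3.1 Setting

The label set $\mathcal Y$ has $M\ge2$ elements. The feature space is a Borel subset of a Euclidean space, partitioned into $K\ge 2$ groups. Fix $\alpha\in(0,1/2)$ and a measurable real score $S(x,y)$. A distribution is a tuple $P=(P_1,\dots,P_K)$ of laws of $(X,Y)$, one on each group, with label probabilities $p(y\mid x)$. The calibration sample $\mathcal D$ consists of $n$ independent draws from each $P_g$. Logarithms are natural, and $c_\alpha,C_\alpha$ denote positive constants depending only on $\alpha$.

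A *procedure* maps $\mathcal D$, a test feature $x$ and auxiliary randomness to a set $\hat C(x)\subseteq\mathcal Y$. For an independent test point $(X,Y)\sim P_g$, put
$$
c_g(P)=\mathbb P\{Y\in\hat C(X)\},\qquad s_g(P)=\mathbb E|\hat C(X)|,\qquad a_g(P)=c_g(P)-\frac{s_g(P)}M .
$$
As usual in CP, these quantities average over $\mathcal D$. We call $a_g$ the *advantage*: it compares coverage with that of a uniformly random set of the same size.

A procedure is *fair at $P$* if neither $c_g(P)$ nor $s_g(P)$ depends on $g$. Its *worst-case disparity* is
$$
\delta=\sup_Q\max_{g,h}\Big(|c_g(Q)-c_h(Q)|+\frac{|s_g(Q)-s_h(Q)|}{M}\Big).
$$
The *trivial procedure* returns $\mathcal Y$ with probability $1-\alpha$ and $\varnothing$ otherwise. It has $\delta=0$ and size $(1-\alpha)M$.

**Definition 1.** A *threshold procedure* returns $\{y:S(x,y)\le T\}$, where $T\in[-\infty,\infty]$ is any measurable function of $\mathcal D$, $x$ and auxiliary randomness.

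This class contains the pooled, group-wise and size-equalizing policies of [8], their randomized versions, and feature-dependent thresholds as in [10].

Call a function $f$ *ordered* if $S(x,y)\le S(x,y')$ implies $f(y\mid x)\ge f(y'\mid x)$. The inclusion probabilities $\pi(y\mid x)=\mathbb P\{y\in\hat C(x)\mid\mathcal D\}$ of a threshold procedure are ordered. Conversely, any $[0,1]$-valued $\pi$, possibly randomized, is realized by $\{y:U<\pi(y\mid x)\}$ with an independent uniform $U$. This is a threshold procedure whenever $\pi$ is ordered.

### 3.2 The Population Frontier

A *level rule* is $\{y:S(x,y)\le t\}$ or $\{y:S(x,y)<t\}$ for a constant $t\in[-\infty,\infty]$. Let $L_g(c)$ be the least expected size under $P_g$ of a mixture of level rules with coverage $c$. Define
$$
\lambda^*(P)=\max_g L_g(1-\alpha).
$$

**Proposition 1** (Population frontier). *Fix $P$, group masses $p_g>0$, and tolerances $\Delta\ge0$ and $\varepsilon\in[0,1-\alpha]$. Put $c=1-\alpha-\varepsilon$. Among group-wise mixtures of level rules with $|c_g-(1-\alpha)|\le\varepsilon$ and $|s_g-s_h|\le\Delta$ for all $g,h$, the least value of $\sum_g p_gs_g$ is*
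$$
\sum_g p_g\max\Big\{L_g(c),\ \max_hL_h(c)-\Delta\Big\}.
$$
*For the Bayes score $S(x,y)=1-p(y\mid x)$, this is also the minimum over all randomized set predictors.*

For the Bayes score, this carries the tension in [8] over to arbitrary predictors. Exact coverage at the least average size forces the size gap $\max_gL_g(1-\alpha)-\min_gL_g(1-\alpha)$. A common size below $\lambda^*$ forces some group to be under-covered.

**Take-away.** If $P$ is known, randomized thresholds meet both criteria at the common size $\lambda^*(P)$. An impossibility theorem for all threshold procedures must therefore use uncertainty about $P$.

## 4 Calibration Procedures and Finite-Sample Trade-offs

### 4.1 Impossibility for Threshold Procedures

Any amount of uncertainty about the label probabilities is enough.

**Theorem 1** (Fair threshold procedures are trivial). *Consider any threshold procedure and any $n\ge1$.*

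**(i)** *Fix any $P$ and $\varepsilon>0$. Suppose the procedure is fair at every $Q$ that has the same feature marginals as $P$ and satisfies $\sup_{x,y}|q(y\mid x)-p(y\mid x)|\le\varepsilon$. Then $\hat C(X)\in\{\varnothing,\mathcal Y\}$ almost surely under $P$. In particular, $s_g(P)=Mc_g(P)$ for all $g$.*

**(ii)** *For every $P$ and every test group $g$,*
$$
\mathbb P\big\{\hat C(X)\notin\{\varnothing,\mathcal Y\}\big\}\le e\,(n+1)\,M^{2n+1}\,\delta .
$$

**Take-away.** No informative method of calibrating thresholds can guarantee both criteria. The conflict does not require heterogeneous groups.

### 4.2 The Optimal Rate of Approximate Fairness

Part (ii) leaves room for exponentially small disparity. To identify the exponent, call $P$ *aligned* if $p(y\mid x)$ is ordered. This means that the score ranks the labels correctly at each $x$, though it may be arbitrarily miscalibrated. Let $H_g(Y\mid X)$ be the conditional entropy under $P_g$, and set
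$$
I_g(P)=\log M-H_g(Y\mid X),\qquad I(P)=\min_g I_g(P).
$$

**Theorem 2** (Entropy determines the disparity exponent). *Fix $r>0$ and let $n\to\infty$.*

**(i)** *For any sequence of threshold procedures with $\delta\le e^{-nr}$, and any aligned $P$ with $I(P)<r$, we have $s_g(P)-Mc_g(P)\to0$ for all $g$.*

**(ii)** *There is a sequence of threshold procedures with $\delta\le e^{-nr}$ and with $c_g(Q)=1-\alpha$ for all $g$ and $Q$, such that every aligned $P$ with $I(P)>r$ satisfies $\limsup_n s_g(P)\le\lambda^*(P)$ for all $g$.*

The sequence in (ii) does not depend on $P$. Its coverage and disparity guarantees do not require alignment.

**Take-away.** At coverage $1-\alpha$, the attainable size jumps from at most $\lambda^*(P)$ to the trivial value $(1-\alpha)M$ as $r$ crosses $I(P)$. The group with the largest conditional entropy determines where this happens.

### 4.3 Exact Fairness beyond Thresholds

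The restriction to thresholds cannot be removed from Theorem 1.

**Theorem 3** (Exact fairness and its minimax price). *Let $\rho_n=\min\{1,\sqrt{\log K/n}\}$.*

**(i)** *For every $n$ there is a procedure such that, for every $P$,*
$$
c_1(P)=\dots=c_K(P)=1-\alpha,\qquad s_1(P)=\dots=s_K(P)\le\lambda^*(P)+C_\alpha M\rho_n .
$$

**(ii)** *Suppose each group contains a point $x$ at which $S(x,\cdot)$ has a unique minimizer. If a procedure has $c_g(P)\ge1-\alpha$ and $s_g(P)=s_1(P)$ for all $g$ and $P$, then*
$$
\sup_P\{s_1(P)-\lambda^*(P)\}\ge c_\alpha M\rho_n .
$$

The procedure shrinks an empirically optimal rule in each group towards the trivial procedure. The shrinkage weights are random, and they make the advantages exactly equal. A weight can be negative, which reverses the ranking of the labels. Theorem 1 shows that some departure from the ranking is necessary.

If equal size is not required, the same construction with all weights equal to one gives $s_g\le L_g(1-\alpha)+C_\alpha M/\sqrt n$. The factor $\sqrt{\log K}$ is therefore caused by the size constraint.

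**Take-away.** Both criteria can hold exactly and distribution-free, at a size that approaches the population benchmark at the optimal rate.

## 5 A Worked Example

Take $K=2$, $M=10$ and $\alpha=0.1$, with one feature value per group. The score singles out one label and ties the other nine. The preferred label is correct with probability $0.9$ in group 1 and $0.8$ in group 2, and the other labels are equally likely. Then $L_1(0.9)=1$ and $\lambda^*=L_2(0.9)=5.5$, while
$$
I(P)=\log10+0.8\log0.8+0.2\log(0.2/9)\approx1.36 .
$$
At coverage $0.9$, the best limiting common sizes are as follows.

| Procedures | Requirement | Size |
|---|---|---|
| Threshold | $\delta=0$ | $9$ |
| Threshold | $\delta\le e^{-nr}$ with $r>I(P)$ | $9$ |
| Threshold | $\delta\le e^{-nr}$ with $0<r<I(P)$ | $5.5$ |
| Unrestricted | $\delta=0$ | $5.5$ |

If both groups have accuracy $0.9$, there is no heterogeneity and the results of [8] indicate no conflict. An exactly fair threshold procedure still needs size $9$, whereas the procedure of Theorem 3 approaches size $1$.

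## 6 Conclusion

Among procedures that must learn from data, the incompatibility of Equalized Coverage and Equalized Set Size comes from thresholding a fixed score. For such procedures it holds at every distribution, and for correctly ranking scores its strength is measured by conditional entropy. General randomized procedures avoid it.

Our results have limits. They average over the calibration sample and equalize only expected sizes. Theorem 1 does not cover label-dependent thresholds. Theorem 2 leaves open the exponent at non-aligned distributions and the boundary case $r=I(P)$. The constants in Theorem 3 are not optimized in $\alpha$, and we report no experiments. Finally, reaching $\lambda^*$ enlarges the sets of the easier groups without helping the hardest one. For the Bayes score, Proposition 1 shows that this cannot be avoided, which should be weighed before imposing both criteria.

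## References

[1] A. Chouldechova. Fair prediction with disparate impact. *Big Data*, 2017.

[2] E. Chzhen and N. Schreuder. A minimax framework for quantifying risk-fairness trade-off in regression. *Ann. Statist.*, 2022.

[3] E. Cohen, C. Denis and M. Hebiri. Set to be fair: demographic parity constraints for set-valued classification. arXiv:2510.04926, 2025.

[4] T. Cover. Behavior of sequential predictors of binary sequences. *Fourth Prague Conference on Information Theory*, 1965.

[5] J. Cresswell, B. Kumar, Y. Sui and M. Belbahri. Conformal prediction sets can cause disparate impact. *ICLR*, 2025.

[6] T. Cover and J. Thomas. *Elements of Information Theory*. Wiley, 2006.

[7] R. Foygel Barber, E. Candès, A. Ramdas and R. Tibshirani. The limits of distribution-free conditional predictive inference. *Inf. Inference*, 2021.

[8] Z. Gao, P. Liu, A. Y. Yang, M. Belbahri, J. Cresswell and M. Asgharian. On the burden of achieving fairness in conformal prediction. arXiv:2605.14260, 2026.

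[9] Z. Gao, P. Liu, A. Y. Yang, M. Belbahri, J. Cresswell and M. Asgharian. Tilted Mondrian: triage and mitigation of fine-grained disparities in conformal prediction. arXiv:2610.24813, 2026.

[10] I. Gibbs, J. Cherian and E. Candès. Conformal prediction with conditional guarantees. *JRSS B*, 2025.

[11] P. Halmos. The theory of unbiased estimation. *Ann. Math. Statist.*, 1946.

[12] M. Hardt, E. Price and N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.

[13] M. Keane and G. O'Brien. A Bernoulli factory. *ACM TOMACS*, 1994.

[14] J. Kleinberg, S. Mullainathan and M. Raghavan. Inherent trade-offs in the fair determination of risk scores. *ITCS*, 2017.

[15] P. Liu, Z. Yu, M. Belbahri, A. Charpentier, M. Asgharian and J. Cresswell. Beyond procedure: substantive fairness in conformal prediction. arXiv:2602.16794, 2026.

[16] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.

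[17] G. Pleiss, M. Raghavan, F. Wu, J. Kleinberg and K. Weinberger. On fairness and calibration. *NeurIPS*, 2017.

[18] H. Robbins. Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.*, 1970.

[19] Y. Romano, R. Foygel Barber, C. Sabatti and E. Candès. With malice toward none: assessing uncertainty via equalized coverage. *Harvard Data Science Review*, 2020.

[20] M. Sadinle, J. Lei and L. Wasserman. Least ambiguous set-valued classifiers with bounded error levels. *JASA*, 2019.

[21] R. Tibshirani, R. Foygel Barber and A. Ramdas. Conformal prediction through the lens of hypothesis testing: universality, impossibility, and optimality. arXiv:2608.27310, 2026.

[22] V. Vovk, A. Gammerman and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

## Appendix A: Technical Discussion

Theorems 2(ii) and 3(i) share one construction. Fix $m\ge1$ with $3m\le n$. Split each group's sample into a *pilot*, a *check* and a *coin* block of $m$ points each, and a *remainder* of $n'=n-3m$ points. All auxiliary randomness is generated from seeds independent of the data.

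For a bounded random function $u$ independent of the test point $(X,Y)\sim P_g$, write
$$
A_g[u]=\mathbb E\Big[u(Y\mid X)-\frac1M\sum_yu(y\mid X)\Big].
$$
The map $A_g$ is linear, vanishes on functions constant in $y$, and satisfies $A_g[\pi]=a_g$. We write $P_g^0$ for the law with the feature marginal of $P_g$ and an independent uniform label.

### A.1 The Base Rule

Among mixtures of level rules with empirical coverage exactly $1-\alpha$ on the pilot block of group $g$, choose one of least empirical size. This is a feasible finite linear program, since only the thresholds $\pm\infty$ and $S(X_i,y)$ matter. Break ties by a fixed rule.

Let $b_g(y\mid x)$ be the inclusion probabilities of this mixture. Let $d_g\in[-1,1]$ be its advantage conditional on the pilot block.

**Lemma 1** (Accuracy of the base rule). $\ \mathbb E\min_gd_g\ge1-\alpha-\lambda^*(P)/M-C_\alpha\sqrt{\log K/m}$.

### A.2 Balancing the Advantages

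From the $i$th point $(X,Y)$ of the coin block of group $g$, draw $\xi_{g,i}\in\{0,1\}$ with mean
$$
\tfrac12\Big(1+b_g(Y\mid X)-\tfrac1M\sum_yb_g(y\mid X)\Big).
$$
Given the pilot blocks, the $\xi_{g,i}$ are independent Bernoulli variables with means $(1+d_g)/2$. Put $N_g=\sum_i\xi_{g,i}$. With a uniform index $\iota\in\{1,\dots,m\}$ and fresh fair coins $\xi_i'$, set
$$
J_g=1+\sum_{i<\iota}\xi_{g,i}+\sum_{i>\iota}\xi'_i .
$$
For $\eta\in(0,1/2)$, let $t_j=\mathbb P\{\mathrm{Bin}(m,\tfrac12)\ge j\}$ and $j_0=\lceil m/2+\sqrt{(m/2)\log(1/\eta)}\rceil$. Define
$$
W_g=\mathbf 1\{J_g\ge j_0\}\prod_{h\ne g}\frac{\mathbf 1\{N_h\ge J_g\}-t_{J_g}}{1-t_{J_g}},
$$
$$
W_g^+=\mathbf 1\Big\{j_0\le J_g\le\min_{h\ne g}N_h\Big\},\qquad
R_g=\frac2m\sum_{j=j_0}^mt_j\,\mathbf 1\Big\{\min_{h\ne g}N_h\ge j\Big\}.
$$

**Lemma 2** (Balancing). *Condition on the pilot blocks. There are numbers $\Phi$ and $\Phi^+$, not depending on $g$, such that:*

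**(a)** $W_g\in[-\eta/(1-\eta),1]$ *and* $d_g\,\mathbb EW_g=\Phi$;

**(b)** $R_g\in[0,2\eta]$ *and* $d_g\,\mathbb EW_g^++\mathbb ER_g=\Phi^+$;

**(c)** $\min\{\Phi,\Phi^+\}\ge\min_gd_g-\big(\sqrt{2\log K}+\sqrt{2\log(1/\eta)}+2\big)/\sqrt m$.

### A.3 Making Coverage Exact

The next lemma fixes coverage while multiplying all advantages by the same constant $\kappa=\alpha/(\alpha+8/\sqrt m)$.

**Lemma 3** (Centering). *Let $u_g=V_g\,(b_g-(1-\alpha))+z_g$. Here $V_g\in[-\alpha/(1-\alpha),1]$ is a random scalar, $z_g(y\mid x)\in[0,2/\sqrt m]$ is a random function, and neither uses the check blocks. Then there is a procedure such that, for all $g$ and $P$,*
$$
c_g=1-\alpha,\qquad a_g=\kappa A_g[u_g].
$$
*If each $u_g$ is always ordered, it is a threshold procedure.*

### A.4 A Monotone Test against Uniform Labels

**Lemma 4** (Universal monotone test). *Fix $r>0$ and suppose $n'/n\to1$. There are tests $\chi\in\{0,1\}$ based on $n'$ labeled points such that:*

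**(a)** *$\chi$ is an ordered function of each single point when the others are held fixed;*

**(b)** *$\mathbb E\chi\le e^{-nr}$ under $Q_g^0$, for every $Q$ and $g$;*

**(c)** *$\mathbb E\chi\to1$ under $P_g$ whenever $P$ is aligned and $I_g(P)>r$.*

## Appendix B: Proofs of Theoretical Results

We use two facts repeatedly. If group $h$ has uniform labels independent of its features, then $a_h=0$ for every procedure. Also, $|a_g(Q)-a_h(Q)|\le\delta$ for all $g$, $h$ and $Q$.

### Proof of Proposition 1

Every sequence of level rules has a subsequence converging pointwise to a level rule. Their coverage–size pairs therefore form a compact set, which contains $(0,0)$ and $(1,M)$. The function $L_g$ is the lower boundary of its convex hull. It is thus attained, convex and nonnegative, with $L_g(0)=0$ and $L_g(c)\le cM$. In particular, it is nondecreasing.

A feasible rule has $c_g\ge c$, so $s_g\ge L_g(c)$ and $s_g\ge s_h-\Delta\ge L_h(c)-\Delta$. This gives the lower bound. Conversely, mix an optimizer for $L_g(c)$ with the rule returning $\mathcal Y$ with probability $c$ and $\varnothing$ otherwise. Coverage remains $c$, and the size takes every value in $[L_g(c),cM]$. The sizes in the stated formula lie in these intervals and differ by at most $\Delta$.

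For the Bayes score, it remains to show that any predictor $\pi$ with coverage $c_\pi\ge c$ has size $s_\pi\ge L_g(c)$. We may assume $c>0$. Let $t$ be the $c$-quantile of $S(X,Y)$. Since $p(Y\mid X)>0$ almost surely, $t<1$. Some mixture $b$ of $\{S<t\}$ and $\{S\le t\}$ has coverage $c$. Pointwise, $(b-\pi)(p-(1-t))\ge0$. Summing over $y$ and integrating gives
$$
0\ge c-c_\pi\ge(1-t)(s_b-s_\pi).
$$
Hence $s_\pi\ge s_b\ge L_g(c)$. ∎

### Proof of Theorem 1

Fix $P$ and groups $g\ne h$. Let $y^*(x)$ be the first minimizer of $S(x,\cdot)$. Define $Q$ by keeping all feature marginals and changing the labels in two groups: put $Q_h=P_h^0$, and in group $g$ put
$$
q(y\mid x)=\frac n{n+1}\cdot\frac1M+\frac1{n+1}\mathbf 1\{y=y^*(x)\}.
$$
Let $\omega=\max_y\pi(y\mid X)-\min_y\pi(y\mid X)$ for a test feature $X$ from group $g$. The possible outputs at $X$ are nested, so $\omega$ is the conditional probability, given $(\mathcal D,X)$, that $\hat C(X)\notin\{\varnothing,\mathcal Y\}$. Since $\pi$ is maximized at $y^*$,
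$$
a_g(Q)=\frac1{n+1}\mathbb E_Q\Big[\max_y\pi(y\mid X)-\frac1M\sum_y\pi(y\mid X)\Big]\ge\frac{\mathbb E_Q\,\omega}{(n+1)M}.
$$
The density of $(\mathcal D,X)$ under $P$ relative to $Q$ is at most $M^n\cdot(M(1+1/n))^n\le eM^{2n}$. As $a_h(Q)=0$, we obtain
$$
\mathbb E_P\,\omega\le e(n+1)M^{2n+1}\,\big(a_g(Q)-a_h(Q)\big).\tag{1}
$$
This proves (ii).

For (i), let $Q_t=(1-t)P+tQ$, group by group. The function $t\mapsto a_g(Q_t)-a_h(Q_t)$ is a polynomial, because each term integrates a fixed bounded function against $Kn+1$ measures that are affine in $t$. By hypothesis it vanishes for $0\le t\le\min\{\varepsilon,1\}$. It therefore vanishes at $t=1$, and (1) gives $\mathbb E_P\,\omega=0$. The group $g$ was arbitrary. ∎

### Proof of Lemma 1

Let $\Gamma_g$ be the supremum, over level rules, of the absolute error of the pilot estimates of coverage and of size divided by $M$. It is at most the Kolmogorov error of the empirical law of $S(X,Y)$, plus the average over $y$ of the Kolmogorov errors for $S(X,y)$.

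By the DKW inequality [16], each such error exceeds $t$ with probability at most $2e^{-2mt^2}$. For each of these $M+1$ variables, take a union bound over groups and integrate the tail. This gives $\mathbb E\max_g\Gamma_g\le C\sqrt{\log K/m}$ with $C$ absolute.

An optimizer for $L_g(1-\alpha)$ has empirical coverage within $\Gamma_g$ of $1-\alpha$. It becomes empirically feasible after mixing either with $\varnothing$, or with $\mathcal Y$ at weight at most $\Gamma_g/\alpha$. So the empirical size of $b_g$, divided by $M$, is at most $L_g(1-\alpha)/M+\Gamma_g+\Gamma_g/\alpha$. Passing to the true size and the true coverage costs $\Gamma_g$ each. Therefore
$$
d_g\ge1-\alpha-L_g(1-\alpha)/M-(3+1/\alpha)\Gamma_g .
$$
Take the minimum over $g$ and then expectations. ∎

### Proof of Lemma 2

Hoeffding's inequality gives $t_j\le\eta$ for $j\ge j_0$. For such $j$, the quantity
$$
\varphi_j(N)=\frac{\mathbf 1\{N\ge j\}-t_j}{1-t_j}
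$$
equals either $1$ or $-t_j/(1-t_j)\in(-1,0)$. Any product of such factors lies in $[-t_j/(1-t_j),1]$. The stated ranges of $W_g$ and $R_g$ follow.

Put $T_{g,j}=\mathbb P\{N_g\ge j\}$. Start from $m$ fair coins and replace them one at a time by $\xi_{g,1},\dots,\xi_{g,m}$. The $i$th replacement changes the probability of at least $j$ heads by $d_g/2$ times the probability that the other coins show exactly $j-1$ heads. That probability is $\mathbb P\{J_g=j\mid\iota=i\}$. Summing over $i$ gives
$$
d_g\,\mathbb P\{J_g=j\}=\frac2m(T_{g,j}-t_j).\tag{2}
$$
The variables $J_g$ and $N_h$, $h\ne g$, are independent. Hence (2) yields
$$
d_g\,\mathbb EW_g=\frac2m\sum_{j=j_0}^m(1-t_j)\prod_{h=1}^K\frac{T_{h,j}-t_j}{1-t_j}=:\Phi
$$
and
$$
d_g\,\mathbb EW_g^++\mathbb ER_g=\frac2m\sum_{j=j_0}^m\prod_{h=1}^KT_{h,j}=:\Phi^+ .
$$
Neither expression depends on $g$, which proves (a) and (b).

For (c), note that $\Phi^+=\frac2m\mathbb E(\min_hN_h-j_0+1)_+$. Each $N_h$ is sub-Gaussian with variance proxy $m/4$, so
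$$
\mathbb E\min_hN_h\ge\frac m2\big(1+\min_hd_h\big)-\sqrt{(m/2)\log K}.
$$
Thus $\Phi^+\ge\min_hd_h-(\sqrt{2\log K}+\sqrt{2\log(1/\eta)})/\sqrt m$.

Next, $(1-t_j)\prod_h\varphi_j(N_h)\ge\mathbf 1\{\min_hN_h\ge j\}-t_j$ for $j\ge j_0$. Taking expectations gives $\Phi\ge\Phi^+-\frac2m\sum_{j\ge j_0}t_j$. Finally, $j_0\ge(m+1)/2$, so for $B\sim\mathrm{Bin}(m,\frac12)$,
$$
\sum_{j\ge j_0}t_j=\mathbb E(B-j_0+1)_+\le\frac{\sqrt m}4+\frac12\le\sqrt m .\qquad∎
$$

### Proof of Lemma 3

Let $e_g$ be the average of $u_g(Y_i\mid X_i)$ over the check block of group $g$. Since $u_g$ does not use this block, $\mathbb Ee_g=\mathbb Eu_g(Y\mid X)$. The average of $b_g(Y_i\mid X_i)$ over the pilot block is exactly $1-\alpha$. Hence, for every dataset and every seed,
$$
|e_g|\le\mathrm{KS}_g+2/\sqrt m,
$$
where $\mathrm{KS}_g$ is the Kolmogorov distance between the empirical score laws of the pilot and check blocks.

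For each subset of $\{1,\dots,m\}$, swap the pilot and check points of group $g$ at those indices, and recompute $e_g$ from scratch with the same seeds. Let $\bar e_g$ be the average of these $2^m$ values. Each swap preserves the law of the data, so $\mathbb E\bar e_g=\mathbb Eu_g(Y\mid X)$.

Write $S_i$ and $S_i'$ for the pilot and check scores. With independent uniform signs $\sigma_i$, the average of $\mathrm{KS}_g$ over swaps is
$$
\mathbb E_\sigma\sup_t\Big|\frac1m\sum_i\sigma_i\big(\mathbf 1\{S_i\le t\}-\mathbf 1\{S'_i\le t\}\big)\Big|\le\frac2m\,\mathbb E_\sigma\max_{k\le m}\Big|\sum_{i\le k}\sigma_i\Big|\le\frac4{\sqrt m}.
$$
The first step sorts each block separately, and the second is Doob's $L^2$ inequality. Thus $|\bar e_g|\le6/\sqrt m$ for every dataset.

For $x$ in group $g$, set
$$
\pi(y\mid x)=1-\alpha+\kappa\,\big(u_g(y\mid x)-\bar e_g\big).
$$
The range of $V_g$ ensures $V_g(b_g-(1-\alpha))\in[-(1-\alpha),\alpha]$. So $u_g-\bar e_g$ lies in $[-(1-\alpha)-8/\sqrt m,\ \alpha+8/\sqrt m]$. Since $\alpha<1/2$, the choice of $\kappa$ gives $\pi\in[0,1]$. Coverage equals $1-\alpha$ because $\bar e_g$ is unbiased. Since $\bar e_g$ does not depend on $y$, the advantage is $\kappa A_g[u_g]$, and $\pi$ is ordered whenever $u_g$ is. ∎

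### Proof of Lemma 4

Let $\mathcal V$ be the family of maps from features to nonincreasing rational probability vectors in $\mathbb R^M$ that are simple with respect to the algebra generated by rational boxes. It is countable. Under any Borel feature law, every measurable map into the nonincreasing probability vectors is a limit in probability of members of $\mathcal V$.

Given $v\in\mathcal V$, assign $v_1(x),\dots,v_M(x)$ to the labels in order of increasing score, and average over tied labels. This gives an ordered probability vector $\tilde v(\cdot\mid x)$. Enumerate as $q_1,q_2,\dots$ the functions $(1-\gamma)\tilde v+\gamma/M$ with $v\in\mathcal V$ and rational $\gamma\in(0,1)$. Define
$$
\chi=\mathbf 1\Big\{\sum_{j\ge1}2^{-j}\prod_{i=1}^{n'}Mq_j(Y_i\mid X_i)\ge e^{nr}\Big\}.
$$
Part (a) holds because each $q_j$ is ordered. Under uniform labels the sum has mean one, so Markov's inequality gives (b).

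If $P$ is aligned, we can choose members of $\mathcal V$ with $\tilde v\to p$ in probability under the feature law of $P_g$. For fixed $\gamma$, bounded convergence gives
$$
\mathbb E\log\big((1-\gamma)M\tilde v(Y\mid X)+\gamma\big)\to\mathbb E\log\big((1-\gamma)Mp(Y\mid X)+\gamma\big)\ge I_g(P)+\log(1-\gamma).
$$
If $I_g(P)>r$, some $q_j$ therefore has $\mathbb E\log(Mq_j(Y\mid X))>r$. The law of large numbers for this single term, together with $n'/n\to1$, proves (c). ∎

### Proof of Theorem 2

**(i)** Choose $h$ with $I_h(P)=I(P)$, and fix $r'\in(I(P),r)$. Let $Q$ be $P$ with $P_h$ replaced by $P_h^0$. For $g\ne h$, define
$$
f(\mathcal D)=\mathbb E_{X\sim P_g}\sum_y\pi(y\mid X)\Big(p(y\mid X)-\frac1M\Big).
$$
Both $\pi$ and $p$ are ordered, so Chebyshev's sum inequality gives $f\ge0$. Clearly $f\le1$. Moreover $\mathbb E_Qf=a_g(Q)\le\delta$, because $a_h(Q)=0$.

The likelihood ratio of $\mathcal D$ under $P$ and $Q$ is $\Lambda=\prod_iMp(Y_i\mid X_i)$, the product running over group $h$. Therefore
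$$
0\le a_g(P)=\mathbb E_Pf\le e^{nr'}\delta+\mathbb P_P\{\log\Lambda>nr'\}.
$$
The first term tends to zero since $r'<r$. The second does too, since $n^{-1}\log\Lambda\to I(P)$ in probability. Finally, $|a_h(P)|\le a_g(P)+\delta\to0$.

**(ii)** For $n<16$, use the trivial procedure. Otherwise take $m=\lfloor\sqrt n\rfloor$ and $\eta=n^{-2}$. Let $\chi_g$ be the test of Lemma 4 applied to the remainder of group $g$.

We also apply the test to a hybrid sample. Choose a uniform position in that remainder. Keep the earlier points, put $(x,y)$ at the chosen position, and redraw the labels of the later points uniformly. Call the value of the test $\tilde\chi_g(y\mid x)$. By Lemma 4(a), it is ordered.

Fix an arbitrary $P$. Let $\gamma_g$ and $\gamma_g^0$ be the means of the test under $P_g$ and $P_g^0$. Conditional on the chosen position, $A_g[\tilde\chi_g]$ is the change in the mean of the test when one further uniform label is replaced by a real one. These changes telescope, so
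$$
A_g[\tilde\chi_g]=(\gamma_g-\gamma_g^0)/n'.\tag{3}
$$
Apply Lemma 3 with
$$
V_g=W_g^+\prod_h\chi_h,\qquad z_g=n'R_g\Big(\prod_{h\ne g}\chi_h\Big)\tilde\chi_g .
$$
Here $V_g\in\{0,1\}$ and $0\le z_g\le2/n$, and $u_g$ is ordered. We obtain a threshold procedure with exact coverage. By independence of the blocks, (3) and Lemma 2(b),
$$
\begin{aligned}
A_g[u_g]&=\mathbb E[d_gW_g^+]\prod_h\gamma_h+\mathbb E[R_g]\,(\gamma_g-\gamma_g^0)\prod_{h\ne g}\gamma_h\\
&=\mathbb E[\Phi^+]\prod_h\gamma_h-\mathbb E[R_g]\,\gamma_g^0\prod_{h\ne g}\gamma_h .
\end{aligned}
$$
The first term in the last line does not depend on $g$. By Lemma 4(b), the subtracted term lies in $[0,2n^{-2}e^{-nr}]$. Since coverages are equal and $P$ was arbitrary, $\delta\le e^{-nr}$.

If $P$ is aligned and $I(P)>r$, then every $\gamma_h\to1$. Also $\kappa\to1$ and $\log(1/\eta)/m\to0$. Lemmas 1 and 2(c) give $\liminf_na_g\ge1-\alpha-\lambda^*(P)/M$. The claim follows from $s_g=M(1-\alpha-a_g)$. ∎

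### Proof of Theorem 3

**(i)** For $n<3$, use the trivial procedure. Otherwise take $m=\lfloor n/3\rfloor$ and $\eta=\alpha$, and apply Lemma 3 with $V_g=W_g$ and $z_g=0$. Lemma 2(a) gives $A_g[u_g]=\mathbb E[d_gW_g]=\mathbb E\Phi$. Hence, for all $g$ and $P$,
$$
c_g=1-\alpha,\qquad s_g=M(1-\alpha-\kappa\,\mathbb E\Phi).
$$
Since $|\Phi|\le1$, we have $\kappa\,\mathbb E\Phi\ge\mathbb E\Phi-8/(\alpha\sqrt m)$. Lemmas 1 and 2(c) now give $s_g\le\lambda^*+C_\alpha M\sqrt{\log K/n}$. The bound $s_g\le M$ covers the case $\rho_n=1$.

**(ii)** *A parametric family.* In each group choose a point $x_g$ at which the score has a unique minimizer $y_g$. Put
$$
\mu=\min\Big\{\tfrac12\log\tfrac{1-\alpha}\alpha,\ 2\sqrt{\log K/n}\Big\}.
$$
For $k\in\{0,1,2\}$, define $\beta_k\in[\alpha,\frac12]$ by $\beta_k/(1-\beta_k)=e^{k\mu}\alpha/(1-\alpha)$. A group has *type $k$* if $X=x_g$ and $Y=y_g$ with probability $1-\beta_k$, and otherwise $X=x_g$ and $Y$ is uniform on the other labels. Set
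$$
w_k=(M-1)(1-\alpha/\beta_k)=(M-1)(1-\alpha)(1-e^{-k\mu}).
$$
Then $0=w_0<w_1<w_2\le2w_1$.

In a group of type $k$, let $u$ be the probability that the procedure includes $y_g$, and let $v$ be the expected number of other labels included. Coverage requires $(1-\beta_k)u+\beta_kv/(M-1)\ge1-\alpha$, that is,
$$
v\ge w_k+(M-1)\frac{1-\beta_k}{\beta_k}(1-u).\tag{4}
$$
Hence the size $u+v$ is at least $1+w_k$. A mixture of the level rules $\{y_g\}$ and $\mathcal Y$ attains this value, so $L_g(1-\alpha)=1+w_k$.

*A nonnegative statistic.* Let $\mathcal E=\sup_P\{s_1(P)-\lambda^*(P)\}$ and
$$
Z(\mathcal D)=\sum_{y\ne y_1}\pi(y\mid x_1)\ge0 .
$$
Consider any assignment of types in which group 1 has type 0, and let $k$ be the largest type present. Equality of sizes gives $1+w_k\le s_1\le1+w_k+\mathcal E$. In group 1, (4) gives $1-u\le\alpha v/(1-\alpha)$, where $v=\mathbb EZ$. Since $s_1-1=v-(1-u)$, it follows that
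$$
w_k\le\mathbb EZ\le A\,(w_k+\mathcal E),\qquad A=\frac{1-\alpha}{1-2\alpha}.\tag{5}
$$

*A second moment bound.* Let $\mathbb E_0$ denote expectation when all groups have type 0. Put $\psi(t)=1-\alpha+\alpha e^t$, and let $F_h$ count the calibration labels in group $h$ that differ from $y_h$. Changing group $h$ to type $k$ has likelihood ratio $\Lambda_{h,k}=e^{k\mu F_h}/\psi(k\mu)^n$. Thus $\Lambda_{h,1}^2=B\Lambda_{h,2}$, where
$$
B=\big(\psi(2\mu)/\psi(\mu)^2\big)^n\le e^{n\mu^2/4}\le K,
$$
because $(\log\psi)''\le1/4$.

Let $\bar\Lambda=\frac1{K-1}\sum_{h\ge2}\Lambda_{h,1}$. Expanding $\bar\Lambda^2$ writes it as a nonnegative combination of likelihood ratios of assignments covered by (5). The total weight is $(K-2+B)/(K-1)\le2$. Hence (5) gives
$$
\mathbb E_0Z\le A\mathcal E,\qquad\mathbb E_0[\bar\Lambda Z]\ge w_1,\qquad\mathbb E_0[\bar\Lambda^2Z]\le2A(2w_1+\mathcal E).
$$
As $Z\ge0$, the Cauchy–Schwarz inequality yields
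$$
w_1^2\le\mathbb E_0[Z]\,\mathbb E_0[\bar\Lambda^2Z]\le2A^2\mathcal E\,(2w_1+\mathcal E).
$$
Either $\mathcal E>w_1$, or this inequality gives $\mathcal E\ge w_1/(6A^2)$. In both cases $\mathcal E\ge c_\alpha M\rho_n$, since $w_1=(M-1)(1-\alpha)(1-e^{-\mu})$. ∎
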